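# Tail Weights of Tail Transform Flows and Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tail transform flow produces heavy tails by adding one final layer to a generative model with a Gaussian base. The existing guarantee for this layer assumes that its input has an asymptotically Gaussian density, which can fail after a single coupling layer. We replace this by a condition on the network. It holds, whatever the weights, for the usual Lipschitz flows, for neural ODEs and for diffusion samplers. We prove that the output is in the Fréchet domain of attraction and give its shape parameter explicitly. We also bound the error of the Pareto approximation at finite thresholds, and find the optimal rate and constant, neither of which depends on the dimension. The proofs use Borell's extension of the Ehrhard inequality.

**Keywords:** normalizing flows, diffusion models, extreme values, Gaussian rearrangement

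## 1 Introduction

A normalizing flow generates a sample by passing Gaussian noise $z$ through a learned map. The **tail transform flow** (TTF) of Hickling and Prangle (2024) has the form
$$x=R\circ T(z).$$
Here the **body** $T$ is an ordinary flow, and $R$ is a coordinatewise layer with a tail parameter $\lambda$. Their main theorem, Theorem 1 below, says that $R$ turns $\mathcal N(\mu,\sigma^2)$ tails into power law tails with shape $\lambda\sigma^2$.

However, the input to $R$ is a coordinate of $T(z)$, and this need not have Gaussian tails. The hypothesis already fails for $z_1-|z_2|$. Nor is a Lipschitz assumption enough: we show that the body $z+\frac12\sin z$ gives output in no Fréchet domain of attraction. So the theorem leaves open which tails a TTF with general weights has.

Our starting point is that standard networks satisfy Euler's identity $DT(z)z=T(z)$ up to a bounded error. We prove that the quantile function of the output inherits this property. This controls the derivative of the quantile function, which is what the final layer is sensitive to.

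The paper contributes the following.

- We extend Theorem 1 to all asymptotically homogeneous bodies, with finite or infinite dimensional Gaussian noise, and give a formula for the shape (Theorem 6, statement 1). This includes the differential equation models which Hickling and Prangle propose as future work.
- We prove explicit two-sided bounds on the shape at finite thresholds, and a dimension-free rate of convergence (statements 2 and 3).
- We show that the rate and its constant are optimal, and characterise the activation functions which always give Fréchet tails (Theorem 7).
- We prove regular variation of joint exceedance probabilities and compute its index (Corollary 8).

Section 2 fixes notation, Section 3 states the results, Section 4 works through examples and Section 5 discusses limitations. The proofs are in the appendices.

### 1.1 Related Work

#### 1.1.1 Tail Transformations

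The result we improve is the following. The notation is defined in Section 2.

**Theorem 1 (Hickling and Prangle, 2024).** *If the density of $Y$ is asymptotically equivalent at $+\infty$ to a $\mathcal N(\mu,\sigma^2)$ density, then $R(Y)\in\Theta_{\lambda\sigma^2}$.*

Troshin (2022) characterises the transformations of a single $\mathcal N(0,1)$ variable which lie in the Fréchet domain. For one family of these, the $g$-and-$h$ distributions, Degen et al. (2007) find a convergence rate of the same order as ours. For general Lipschitz bodies, Jaini et al. (2020) and Liang et al. (2022) show that the tails stay light, which does not settle regular variation after applying $R$. Pachebat (2026) combines a logarithmic transformation with flow matching. That analysis concerns the transformed data and the interpolation path, whereas ours concerns the law which the network generates.

#### 1.1.2 Functions of Gaussian Variables

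Large deviation theory gives $\log\Pr(f(Z)>y)\sim-y^2/2\sigma^2$ with the same $\sigma$ as ours. This is too crude to identify a domain of attraction, as $z+\frac12\sin z$ shows.

Finer results have needed more structure. For exactly homogeneous functions on $\mathbb R^d$ one can use polar coordinates. Hashorva et al. (2015) obtain full expansions in this way for smooth functions with non-degenerate maxima. Deuschel et al. (2014) obtain density expansions for diffusions with smooth coefficients and non-degenerate optimal paths. Where they apply, these expansions say more than our results.

For convex $f$, the inequality of Ehrhard (1983) makes the Gaussian rearrangement of $f(Z)$ convex. See Valettas (2019), and Vijaykumar (2026) for density bounds. For norms, Talagrand (1984) shows that the rearrangement is $\sigma r+o(1)$.

We assume no convexity, smoothness or non-degeneracy. The idea of studying the rearrangement comes from the convex theory, and our main tool is an inequality of Borell (2008). The proof of statement 3 also borrows Talagrand's splitting off of finitely many coordinates, Ehrhard's symmetrisation, and the dilation identity of Hashorva et al. (2015, equation 2).

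## 2 Background

### 2.1 Base Distribution

Let $Z$ be a centred Gaussian element of a separable Banach space $(E,\|\cdot\|)$. Let $H$ be its Cameron–Martin space, and $U$ the closed unit ball of $H$, which is compact in $E$. Fix $m$ such that $\Pr(\|Z\|\le m)\ge\frac12$. For a normalizing flow, $Z$ is $\mathcal N(0,I)$ on $\mathbb R^d$, $U$ is the Euclidean unit ball, and $m=\sqrt{2d}$ will do.

We write $N$ for a scalar $\mathcal N(0,1)$ variable, with density $\varphi$, cdf $\Phi$ and survival function $\bar\Phi$. Its hazard rate $h=\varphi/\bar\Phi$ is increasing, and
$$r\le h(r)\le r+1/r\qquad(r>0).\tag{1}$$
Limits involving derivatives or densities are taken outside a null set.

### 2.2 The Final Layer

With location zero and scale one, the TTF layer is an increasing bijection of $\mathbb R$ satisfying
$$R(y)=R_\lambda(y)=\lambda^{-1}\big[(2\bar\Phi(y))^{-\lambda}-1\big]\qquad(y\ge0),$$
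where $\lambda>0$. It is defined by reflection for $y<0$, with its own parameter. We treat upper tails, and lower tails follow by changing sign.

### 2.3 Extreme Value Theory

**Definition 2.** For $\gamma>0$, $X$ is in the **Fréchet domain of attraction** $\Theta_\gamma$ if $\Pr(X>x)$ is regularly varying with index $-1/\gamma$. We call $\gamma$ the **shape**. Where $X$ has a density $q$, its **local shape** is
$$\xi(x)=\frac{\Pr(X>x)}{(x+1/\lambda)\,q(x)}.$$

Thus $-1/\xi(x)$ is the slope of $\log\Pr(X>x)$ against $\log(x+1/\lambda)$. It follows that $\xi(x)\to\gamma$ implies $X\in\Theta_\gamma$. For $X=R(N)$ we have $\xi(x)=\lambda$ at all $x>0$.

We index thresholds on the Gaussian scale, by
$$x_r=\max\{x:\Pr(X\ge x)\ge\bar\Phi(r)\}.$$
An exceedance probability $p\to0$ corresponds to $r\sim\sqrt{2\log(1/p)}$.

## 3 Methods and Theory

### 3.1 Asymptotically Homogeneous Bodies

**Definition 3.** The **Euler defect** of a Lipschitz map $f$ between Banach spaces is
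$$\Delta_f(z)=\limsup_{\alpha\to1}\frac{\|f(\alpha z)-\alpha f(z)\|}{|\alpha-1|}.$$
A Lipschitz map is **asymptotically homogeneous** (AH) if

- $f_\infty(z)=\lim_{t\to\infty}f(tz)/t$ exists for every $z$, and
- for each $\varepsilon>0$ there is $B_\varepsilon$ such that $\Delta_f(z)\le\varepsilon\|z\|+B_\varepsilon$ for all $z$.

A Lipschitz map has **defect at most $B$** if $\Delta_f\le B$ everywhere.

For differentiable $f$ the defect is $\|Df(z)z-f(z)\|$. Bounded defect implies AH, by Lemma 9. It is well known that ReLU networks become linear along rays (e.g. Xu et al., 2021). The next result checks our stronger conditions layer by layer.

**Proposition 4.**

1. *Affine maps, and the maximum and minimum of coordinates, have bounded defect. Sums, concatenations and compositions preserve both AH and bounded defect, and commute with $f\mapsto f_\infty$.*
2. *A Lipschitz $\rho:\mathbb R\to\mathbb R$ is AH if $\rho'$ has limits at $\pm\infty$. It has defect at most $B$ if $|x\rho'(x)-\rho(x)|\le B$ almost everywhere.*
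3. *If $s$ is bounded with bounded defect, and $\Psi$ is Lipschitz on the range of $s$, then $\Psi\circ s$ is bounded with bounded defect.*
4. *Let $T$ be an AH bijection of $\mathbb R^d$ with an $L'$-Lipschitz inverse. Then each $y$ equals $T_\infty(a)$ for some $|a|\le L'|y|$. If $T$ has bounded defect, so does $T^{-1}$.*

Statement 2 gives bounded defect for ReLU, leaky ReLU, ELU, softplus, GELU, SiLU, tanh, sigmoid and clipping. Hence linear, additive coupling, planar and residual flows using these activations have bounded defect.

In statement 3 we can take $s(x)=x/(c+|x|^2)^{1/2}$ with $c>0$. This covers any smooth block, such as attention, placed after layer normalisation. It also covers rational quadratic spline layers whose parameters are confined to a compact admissible set, for instance by a tanh output. Such a layer adds to $z_i$ a Lipschitz function of the clipped $z_i$ and of those parameters.

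### 3.2 Differential Equation Models

Consider the equation in $\mathbb R^d$
$$x(t)=z(t)+\int_0^tu\big(s,x(\pi(s))\big)\,ds,\qquad0\le t\le1,\tag{2}$$
where $u$ and $\pi$ are measurable and $0\le\pi(s)\le s$. We drive it by
$$Z(t)=Z(0)+\int_0^tg(s)\,dW(s).$$
Here $Z(0)$ is $\mathcal N(0,I)$, $W$ is an independent Brownian motion, and $g$ is a deterministic square integrable matrix function.

Taking $\pi(s)=s$ gives a diffusion sampler, or a neural ODE when $g=0$. Step functions give Euler schemes on any grid. The space is $E=C([0,1],\mathbb R^d)$, and
$$U=\Big\{t\mapsto a+\int_0^tg(s)c(s)\,ds:\ |a|^2+\int_0^1|c|^2\le1\Big\}.$$
By Doob's inequality we may take $m^2=2d+2\int_0^1\|g\|_F^2$.

**Proposition 5.** *Suppose each $u(s,\cdot)$ is AH, with Lipschitz constant $\ell$ and constants $B_\varepsilon$ not depending on $s$. Then the solution map $\Gamma:z\mapsto x$ of (2) is $e^\ell$-Lipschitz and AH, and $\Gamma_\infty$ is the solution map for $u_\infty$. If each $u(s,\cdot)$ has defect at most $B$, then $\Gamma$ has defect at most $e^\ell B$.*

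None of these constants depends on the time grid.

### 3.3 Tail Weights

In our main result, $f$ stands for one coordinate of the body.

**Theorem 6.** *Let $f:E\to\mathbb R$ be AH with Lipschitz constant $L$. Let $X=R_\lambda(f(Z))$ and*
$$\sigma=\max_{v\in U}f_\infty(v).\tag{3}$$

1. *$X$ is in a Fréchet domain of attraction if and only if $\sigma>0$. Its shape is then $\lambda\sigma^2$.*

*Suppose further that $\sigma>0$ and that $f$ has defect at most $B$. Put $D=B+Lm$ and $r_0=2D/\sigma$.*

2. *$X$ has a density on $(x_{r_0},\infty)$. For almost every $r>r_0$, with $\delta=D/(\sigma r)$,*
$$\frac{(1-\delta)(1-2\delta)}{1+r^{-2}}\ \le\ \frac{\xi(x_r)}{\lambda\sigma^2}\ \le\ \Big(1+\delta+\frac1{\sigma^2r^2}\Big)(1+2\delta).\tag{4}$$
3. *The first order error is controlled by the defect alone:*
$$\limsup_{r\to\infty}\ r\,\Big|\frac{\xi(x_r)}{\lambda\sigma^2}-1\Big|\ \le\ \frac{3B}{\sigma}.\tag{5}$$

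The condition $\sigma>0$ is automatic for bi-Lipschitz flows, since Proposition 4 gives $\sigma\ge1/L'$. It is also automatic for a coordinate of $x(1)$ in (2) with $\pi(s)=s$. Indeed, solving $\dot x=u_\infty(t,x)$ backwards from a unit vector shows that $\sigma\ge e^{-\ell}$.

For a ReLU or softplus body, (3) is simple to describe. Delete the biases, replace softplus by ReLU, and maximise the output over the unit ball.

Statement 2 controls the whole tail above a finite threshold. Let $\xi_-\le\xi_+$ be the bounds on $\xi(x_r)$ given by (4). They tighten as $r$ grows, so integration gives, for all $k\ge1$,
$$k^{-1/\xi_-}\le\Pr\big(X+\tfrac1\lambda>k(x_r+\tfrac1\lambda)\ \big|\ X>x_r\big)\le k^{-1/\xi_+}.$$

Theorem 1 is a one dimensional case of statement 1, as shown at the end of Appendix B.

### 3.4 Sharpness

Call a bi-Lipschitz bijection of $\mathbb R^d$ a **$\rho$-flow** if it is built from affine maps and the activation $\rho$ by finitely many sums, concatenations and compositions.

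**Theorem 7.** *Fix $\lambda>0$ and use a standard Gaussian base.*

1. *For all $B,\sigma>0$, some increasing bi-Lipschitz $f:\mathbb R\to\mathbb R$ with defect at most $B$ satisfies (3) and gives equality in (5).*
2. *Let $\rho$ be Lipschitz, with a uniformly continuous derivative outside a bounded interval. Every $\rho$-flow gives TTF marginals in a Fréchet domain if and only if $\rho'$ has limits at $\pm\infty$.*
3. *For every $\gamma>0$ and $X_0\in\Theta_\gamma$, some increasing bi-Lipschitz AH map $f$ satisfies $\Pr(R(f(N))>x)\sim\Pr(X_0>x)$.*

So, up to asymptotic equivalence, AH bodies with $\sigma>0$ produce exactly the Fréchet tails.

The proof of statement 2 also shows that $z+\varepsilon\sin z$ gives output in no Fréchet domain, for any $0<\varepsilon<1$. Thus it is not enough to impose the bound in Definition 3 for one small $\varepsilon$.

### 3.5 Joint Tails

Wadsworth and Tawn (2013) model joint extremes by assuming regular variation along power curves. Nolde and Wadsworth (2022) express the index through a limit set, in a formula like the one below. For a TTF the regular variation can be proved.

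**Corollary 8.** *Let $f_1,\dots,f_d$ be AH, let $X_i=R_{\lambda_i}(f_i(Z))$, and let $w_1,\dots,w_d>0$. Suppose that*
$$\tau=\max_{v\in U}\ \min_i\ (\lambda_i/w_i)^{1/2}(f_i)_\infty(v)$$
*is positive, as it is for any bi-Lipschitz flow. Then $\Pr(X_i>x^{w_i}\text{ for all }i)$ is regularly varying in $x$ with index $-1/\tau^2$.*

## 4 Examples

**A coupling layer.** The density of $Z_1-|Z_2|$ is
$$2\int_0^\infty\varphi(t)\varphi(y+t)\,dt\sim\sqrt{2/\pi}\,\varphi(y)/y.$$
This is equivalent to no Gaussian density, so Theorem 1 does not apply. In Theorem 6 we have $\sigma=1$ and $B=0$, and so $\xi(x_r)=\lambda+o(1/r)$.

**Bodies which leave the shape unchanged.** Compose any number of rotations, spline layers as in Section 3.1, and additive couplings or neural ODEs whose networks end in tanh. Then $T_\infty$ is orthogonal, so $\sigma=1$ for every marginal. The shape equals $\lambda$ for all values of the weights. Hence a tail weight estimated in advance, as in the two stage procedure of Hickling and Prangle, is preserved by training. Appending a linear layer $A$ changes the $i$th shape to $\lambda\sum_jA_{ij}^2$.

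**A diffusion.** Let $dx=\operatorname{softplus}(x)\,dt+dW$ in one dimension, and let $f(Z)=x(1)$. The limit equation is $\dot x=\max(x,0)+c$ with $x(0)=a$. Replacing $(a,c)$ by $(|a|,|c|)$ cannot decrease $x(1)$, and makes the equation linear. Cauchy–Schwarz then gives
$$\sigma^2=e^2+\int_0^1e^{2s}ds=(3e^2-1)/2.$$
For the lower tail, $-x(1)\le-a-\int c\le\sqrt2$, with equality when $a=c=-1/\sqrt2$. So there $\sigma^2=2$.

## 5 Conclusion

The TTF layer gives Fréchet tails for a wide class of bodies, including ODE and SDE samplers, for every value of the weights. The shape is determined by the homogeneous limit of the body. The Euler defect bounds how slowly that shape is approached.

### 5.1 Limitations and Future Work

We need the body to be Lipschitz. Affine coupling and autoregressive layers with a non-constant scale are not Lipschitz, and the experiments of Hickling and Prangle include such a layer. Here the conclusion can be false. The variable $Z_2\operatorname{softplus}(Z_1)$ exceeds $t^2$ with probability at least $\bar\Phi(t)^2$, while $\log R(t^2)\sim\lambda t^4/2$. So the output has no finite moment of positive order. We do not treat bounded non-constant scales, or diffusion coefficients which depend on the state.

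The threshold $r_0$ may be very large for a trained network, and (3) is in general a non-convex optimisation problem. Corollary 8 does not assert multivariate regular variation. Finally, our results describe a given model, and do not say whether training finds the correct shape.

## Appendix A. Architecture Details

We first integrate the defect, and then prove the two propositions.

**Lemma 9.** *Let $f$ be Lipschitz with $\Delta_f(z)\le\varepsilon\|z\|+B$ for all $z$, where $\varepsilon\ge0$. Then for all $\alpha>0$,*
$$\|f(\alpha z)-\alpha f(z)\|\le\varepsilon\|z\|\,\alpha|\log\alpha|+B|\alpha-1|.\tag{6}$$
*If $\varepsilon=0$, then $f_\infty$ exists and $\|f(z)-f_\infty(z)\|\le B$.*

*Proof.* Take a linear functional $l$ of norm one, and let $k(t)=l(f(tz))/t$. This is locally Lipschitz on $(0,\infty)$, and
$$k(\alpha t)-k(t)=l\big(f(\alpha tz)-\alpha f(tz)\big)/(\alpha t).$$
So almost everywhere $|k'(t)|\le\Delta_f(tz)/t^2\le\varepsilon\|z\|/t+B/t^2$. Integrating and taking the supremum over $l$ gives
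$$\|f(tz)/t-f(sz)/s\|\le\varepsilon\|z\|\,|\log(t/s)|+B|1/s-1/t|.$$
Setting $s=1$ and $t=\alpha$ gives (6). If $\varepsilon=0$, then $f(tz)/t$ is Cauchy as $t\to\infty$, and $s=1$ gives the last claim. ∎

### A.1 Proof of Proposition 4

**Statement 1.** The map $Az+b$ has defect $\|b\|$, and the maximum and minimum have defect zero. Sums and concatenations are immediate.

Let $f$ be $L$-Lipschitz. Adding and subtracting $f(\alpha g(z))$ gives
$$\Delta_{f\circ g}(z)\le L\Delta_g(z)+\Delta_f(g(z)).$$
Since $g$ grows at most linearly, both conditions on the defect are preserved. Also $\|f(g(tz))-f(tg_\infty(z))\|=o(t)$, so $(f\circ g)_\infty=f_\infty\circ g_\infty$.

**Statement 2.** For $x\ne0$,
$$\rho(\alpha x)-\alpha\rho(x)=\alpha x\int_x^{\alpha x}\frac{s\rho'(s)-\rho(s)}{s^2}\,ds.$$
Hence $\Delta_\rho(x)\le\limsup_{s\to x}|s\rho'(s)-\rho(s)|$. This also holds at $x=0$, where both sides equal $|\rho(0)|$. The second claim follows. If $\rho'$ has limits at $\pm\infty$, then $\rho(s)/s$ has the same limits. So $\rho_\infty$ exists and $s\rho'(s)-\rho(s)=o(|s|)$, which gives the first claim.

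**Statement 3.** Let $s$ have defect at most $B$. By (6), $\|s(\alpha z)-s(z)\|\le|\alpha-1|(B+\sup\|s\|)$. Therefore
$$\Delta_{\Psi\circ s}\le\operatorname{Lip}(\Psi)(B+\sup\|s\|)+\sup\|\Psi\circ s\|<\infty.$$

**Statement 4.** Any limit point $a$ of $T^{-1}(ty)/t$ as $t\to\infty$ has $|a|\le L'|y|$. The maps $T(t\,\cdot)/t$ share a Lipschitz constant, so $T_\infty(a)=y$. Finally, if $T$ has defect at most $B$ and $z=T^{-1}(y)$, then
$$|T^{-1}(\alpha y)-\alpha z|\le L'|\alpha T(z)-T(\alpha z)|\le L'B|\alpha-1|.\qquad∎$$

### A.2 Proof of Proposition 5

We have $|u(s,0)|=\Delta_{u(s,\cdot)}(0)\le B_1$, so Picard iteration gives a unique solution of (2). Gronwall's inequality, applied to the running supremum, gives the following stability bound. If a path $y$ satisfies (2) with a residual of supremum norm at most $\eta$, then $\|y-\Gamma(z)\|\le e^\ell\eta$. In particular $\Gamma$ is $e^\ell$-Lipschitz.

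By (6), the path $\alpha\Gamma(z)$ satisfies the equation driven by $\alpha z$ with residual at most $\varepsilon\|\Gamma(z)\|\alpha|\log\alpha|+B_\varepsilon|\alpha-1|$. Hence
$$\Delta_\Gamma(z)\le e^\ell\big(\varepsilon\|\Gamma(z)\|+B_\varepsilon\big).$$
As $\Gamma$ grows at most linearly, this is the required bound. The case of bounded defect is $\varepsilon=0$.

Let $y$ solve (2) with $u_\infty$ in place of $u$, and write $y_s=y(\pi(s))$. Applying the stability bound to the path $ty$ gives
$$\|\Gamma(tz)/t-y\|\le e^\ell\int_0^1\big|u(s,ty_s)/t-u_\infty(s,y_s)\big|\,ds.$$
This tends to zero as $t\to\infty$, by dominated convergence. ∎

## Appendix B. Asymptotic Results

### B.1 Background

The first result is the two set case of a theorem of Borell (2008). See also Barthe and Huet (2009, Theorem 1).

**Theorem 10 (Borell).** *Let $P_n$ be the standard Gaussian measure on $\mathbb R^n$. Let $\alpha,\beta>0$ satisfy $\alpha+\beta\ge1$ and $|\alpha-\beta|\le1$. Then for all Borel sets $A,K$ of positive measure,*
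$$\Phi^{-1}(P_n(\alpha A+\beta K))\ge\alpha\Phi^{-1}(P_n(A))+\beta\Phi^{-1}(P_n(K)).$$

The choice $\beta=|\alpha-1|$ is admissible for every positive $\alpha\ne1$. Having $\alpha$ on both sides of one is what will give two-sided derivative bounds.

We also use three standard facts (see Bogachev, 1998).

**Theorem 11.**

1. *(Series expansion.) For an orthonormal basis $(e_j)$ of $H$, almost surely $Z=\sum_jN_je_j$ in $E$, with independent $\mathcal N(0,1)$ coefficients.*
2. *(Isoperimetry.) If $K$ is closed and $\Pr(Z\in K)\ge\frac12$, then $\Pr(Z\in K+sU)\ge\Phi(s)$ for $s\ge0$.*
3. *(Shifted balls.) For $v\in H$ and $\varepsilon>0$, $\Pr(\|Z-v\|\le\varepsilon)\ge e^{-|v|_H^2/2}\Pr(\|Z\|\le\varepsilon)>0$.*

Write $J_nw=\sum_{j\le n}w_je_j$ for $w\in\mathbb R^n$, and $Z_n=J_n(N_1,\dots,N_n)$. If $H$ is finite dimensional, limits in $n$ below mean $n=\dim H$.

**Definition 12.** The **Gaussian rearrangement** of a real random variable $Y$ is
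$$G(r)=\max\{y:\Pr(Y\ge y)\ge\bar\Phi(r)\},\qquad r\in\mathbb R.$$

The function $G$ is non-decreasing and right continuous. We have $y\le G(r)$ exactly when $\Pr(Y\ge y)\ge\bar\Phi(r)$. It follows that $G(N)$ has the law of $Y$, and that $x_r=R(G(r))$ for $X=R(Y)$.

### B.2 Lemmas

The first lemma transfers a scaling inequality from functions to their rearrangements.

**Lemma 13.** *Let $f_1,f_2:E\to\mathbb R$ be $L$-Lipschitz, and let $G_i$ be the rearrangement of $f_i(Z)$. Let $\alpha,a>0$ and $b\in\mathbb R$ satisfy $f_2(\alpha z)\ge af_1(z)-b$ for all $z$. Then for all $r\in\mathbb R$,*
$$G_2(\alpha r)\ge aG_1(r)-b-|\alpha-1|Lm.$$

*Proof.* The case $\alpha=1$ is clear, so let $\beta=|\alpha-1|>0$. Fix $\varepsilon>0$ and put
$$y=a(G_1(r)-\varepsilon)-b-\beta L(m+\varepsilon).$$
Define
$$A=\{f_1>G_1(r)-\varepsilon\},\qquad K=\{k:\|k\|<m+\varepsilon\},\qquad C=\{f_2\ge y\}.$$
For $z\in A$ and $k\in K$ we have $f_2(\alpha z+\beta k)\ge f_2(\alpha z)-\beta L\|k\|\ge y$. So $\alpha A+\beta K\subset C$, and the preimages under $J_n$ satisfy the same inclusion.

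The sets $A$ and $K$ are open, so the portmanteau theorem gives
$$\liminf_n\Pr(Z_n\in A)\ge\bar\Phi(r),\qquad\liminf_n\Pr(Z_n\in K)\ge\tfrac12.$$
Theorem 10 now gives $\liminf_n\Pr(Z_n\in C)\ge\bar\Phi(\alpha r)$. Since $C$ is closed, $\Pr(Z\in C)\ge\bar\Phi(\alpha r)$. That is, $G_2(\alpha r)\ge y$. Let $\varepsilon\to0$. ∎

The second lemma is a form of the classical large deviation estimate.

**Lemma 14.** *Let $f:E\to\mathbb R$ be $L$-Lipschitz, let $G$ be the rearrangement of $f(Z)$, and let $M(r)=\max_{v\in rU}f(v)$.*

1. *$G(r)\le M(r)+Lm$ for all $r\ge0$.*
2. *For each $\varepsilon>0$, $G(r)\ge M(r-\varepsilon)-L\varepsilon$ for all large $r$.*
3. *If $f_\infty$ exists then $G(r)/r\to\sigma$. If also $\sigma>0$, then $\log\Pr(f(Z)>y)\sim-y^2/2\sigma^2$.*

*Proof.* For $s>r$, isoperimetry applied to the ball of radius $m$ gives
$$\Pr(f(Z)>M(s)+Lm)\le\bar\Phi(s)<\bar\Phi(r).$$
So $G(r)\le M(s)+Lm$. As $M$ is continuous, statement 1 follows.

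Let $v$ attain $M(r-\varepsilon)$. By Theorem 11, $\Pr(\|Z-v\|\le\varepsilon)\ge c\,e^{-(r-\varepsilon)^2/2}$, where $c>0$ does not depend on $r$. This exceeds $\bar\Phi(r)$ for large $r$, which gives statement 2.

The maps $f(r\,\cdot)/r$ are $L$-Lipschitz and converge pointwise, so they converge uniformly on the compact set $U$. Thus $M(r)/r\to\sigma$, and so $G(r)/r\to\sigma$. The last claim holds because $f(Z)$ has the law of $G(N)$. ∎

The third lemma describes the effect of the final layer.

**Lemma 15.** *Let $Y$ have rearrangement $G$, and let $X=R_\lambda(Y)$.*

1. *Suppose $G$ is positive and locally Lipschitz on $(r_0,\infty)$, with $G'$ locally bounded away from zero. Then $X$ has a density on $(x_{r_0},\infty)$, and for almost every $r>r_0$,*
$$\xi(x_r)=\lambda\,G'(r)\,\frac{h(G(r))}{h(r)}.\tag{7}$$
*If also $G'(r)\to\sigma>0$, then $X\in\Theta_{\lambda\sigma^2}$.*
2. *If $X\in\Theta_\gamma$, then $G(r)/r\to(\gamma/\lambda)^{1/2}$.*

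*Proof.* Put $t=-\log\bar\Phi(r)$, so that $dt/dr=h(r)$. When $G(r)>0$, put
$$Q(t)=\log(1+\lambda x_r)=-\lambda\log\big(2\bar\Phi(G(r))\big).\tag{8}$$

In statement 1 the map $r\mapsto x_r$ is locally bi-Lipschitz and $\Pr(X>x_r)=\bar\Phi(r)$. So the density exists and $\xi(x_r)=Q'(t)$, which is (7). If $G'\to\sigma$, then $G(r)\sim\sigma r$, and (1) gives $\xi\to\lambda\sigma^2$.

In statement 2 the tail quantile function of $X$ is regularly varying with index $\gamma$ (de Haan and Ferreira, 2006, Section 1.2). Hence $G(r)\to\infty$ and
$$Q(t+1)-Q(t)\to\gamma.\tag{9}$$
As $Q$ is monotone, $Q(t)\sim\gamma t$. The claim follows from $Q(t)\sim\lambda G(r)^2/2$ and $t\sim r^2/2$. ∎

### B.3 Proof of Theorem 6

Let $G$ be the rearrangement of $f(Z)$, and let $M$ be as in Lemma 14.

**Statement 1.** We have $\sigma\ge f_\infty(0)=0$. If $\sigma=0$, then $G(r)/r\to0$ by Lemma 14, so $X$ is in no Fréchet domain by Lemma 15.

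Suppose $\sigma>0$. The defect is small relative to $\|z\|$, but we need it to be small relative to the value of the function. So choose $c>0$ with $c\max_{v\in U}\|v\|<\sigma$, and let
$$\tilde f(z)=\max\{f(z),c\|z\|\}.$$
This has Lipschitz constant $\tilde L=\max(L,c)$ and the same value of $\sigma$. Let $\tilde G$ be the rearrangement of $\tilde f(Z)$.

Fix $\eta\in(0,1)$ and put $\varepsilon=c\eta/2$. For $\alpha\in[\frac12,2]$ we have $\alpha|\log\alpha|\le2|\alpha-1|$. Using (6) and then $c\|z\|\le\tilde f(z)$,
$$\tilde f(\alpha z)\ \ge\ \alpha\tilde f(z)-|\alpha-1|(\eta c\|z\|+B_\varepsilon)\ \ge\ (\alpha-\eta|\alpha-1|)\tilde f(z)-|\alpha-1|B_\varepsilon.$$
The coefficient $\alpha-\eta|\alpha-1|$ is positive. Apply Lemma 13 at $(\alpha,r)$, and again at $(1/\alpha,\alpha r)$. With $D_\eta=B_\varepsilon+\tilde Lm$ this gives
$$-|\alpha-1|\big(\eta\tilde G(r)+D_\eta\big)\ \le\ \tilde G(\alpha r)-\alpha\tilde G(r)\ \le\ |\alpha-1|\big(\eta\tilde G(\alpha r)+D_\eta\big).$$
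Since $\tilde G$ is locally bounded, it is therefore locally Lipschitz on $(0,\infty)$. Wherever it is differentiable,
$$|r\tilde G'(r)-\tilde G(r)|\le\eta\tilde G(r)+D_\eta.$$
Lemma 14 gives $\tilde G(r)/r\to\sigma$, so $\limsup|\tilde G'(r)-\sigma|\le\eta\sigma$. As $\eta$ is arbitrary, $\tilde G'\to\sigma$. Hence $R(\tilde f(Z))\in\Theta_{\lambda\sigma^2}$ by Lemma 15.

Finally,
$$0\le\Pr(\tilde f(Z)>y)-\Pr(f(Z)>y)\le\Pr(c\|Z\|>y).$$
By Lemma 14 and the choice of $c$, the right side is $o(\Pr(f(Z)>y))$. So $X$ and $R(\tilde f(Z))$ have equivalent tails, and $X\in\Theta_{\lambda\sigma^2}$.

**Statement 2.** By (6), Lemma 13 applies with $f_1=f_2=f$, $a=\alpha$ and $b=B|\alpha-1|$. Using it at $(\alpha,r)$ and at $(1/\alpha,\alpha r)$ gives
$$|G(\alpha r)-\alpha G(r)|\le D|\alpha-1|\qquad(\alpha>0).$$
So $G$ is locally Lipschitz on $(0,\infty)$. Dividing by $\alpha$ and letting $\alpha\to\infty$ gives $|G(r)-\sigma r|\le D$. Dividing by $|\alpha-1|$ and letting $\alpha\to1$ gives $|rG'(r)-G(r)|\le D$. Therefore
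$$\Big|\frac{G(r)}{\sigma r}-1\Big|\le\delta,\qquad\Big|\frac{G'(r)}\sigma-1\Big|\le2\delta.\tag{10}$$
For $r>r_0$ we have $\delta<\frac12$, so Lemma 15 applies. By (1) and the monotonicity of $h$,
$$\sigma r(1-\delta)\le h(G(r))\le\sigma r(1+\delta)+\frac1{\sigma r}.$$
Substituting this, (1) and (10) into (7) gives (4).

**Statement 3.** The main task is to remove $Lm$ from the defect of $G$ in the limit:
$$\limsup_{r\to\infty}|rG'(r)-G(r)|\le B.\tag{11}$$

*Step 1: reduction to finite dimension.* Fix $\varepsilon>0$. Choose $n$ so that $Z'=Z-Z_n$ satisfies $\Pr(\|Z'\|\le\varepsilon)\ge\frac12$. Then $Z'$ is a centred Gaussian independent of $Z_n$. Its Cameron–Martin space is the orthogonal complement of $e_1,\dots,e_n$ in $H$. Lemmas 13 and 14 apply to $Z'$ with $\varepsilon$ in place of $m$.

For $w\in\mathbb R^n$, let $s\mapsto f^*(w,s)$ be the rearrangement of $f(J_nw+Z')$. The function $f^*$ is Lipschitz in $w$ and monotone in $s$, so it is Borel on $\mathbb R^k$, where $k=n+1$. If $V$ is standard Gaussian on $\mathbb R^k$, then $f^*(V)$ has the law of $f(Z)$ by Fubini's theorem.

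Put $b=B+L\varepsilon$. Apply Lemma 13 to $f_1=f(J_nw+\cdot)$ and $f_2=f(\alpha J_nw+\cdot)$. For all $u=(w,s)\in\mathbb R^k$ and $\alpha>0$ this gives
$$f^*(\alpha u)\ge\alpha f^*(u)-b|\alpha-1|.\tag{12}$$
Applying statement 1 of Lemma 14 to $f_1$, and using orthogonality in $H$, gives
$$f^*(u)\le f^*(w,|s|)\le M(|u|)+L\varepsilon.\tag{13}$$

*Step 2: dilation.* Take $r>r_0$ at which $G$ is differentiable, and let $A=\{f^*\ge G(r)\}\subset\mathbb R^k$. Near $y=G(r)$, the function $F(y)=\Pr(f(Z)\ge y)$ equals $\bar\Phi(G^{-1}(y))$. So $\Pr(V\in A)=\bar\Phi(r)$ and $F'(G(r))=-\varphi(r)/G'(r)$. By (12),
$$F\big(\alpha G(r)-b|\alpha-1|\big)\ \ge\ \Pr(V\in\alpha A)=\int_A\alpha^k(2\pi)^{-k/2}e^{-\alpha^2|u|^2/2}\,du,$$
with equality at $\alpha=1$.

Let $I(r)=\mathbb E[\,|V|^2\mid V\in A]$. The integral has derivative $-(I(r)-k)\bar\Phi(r)$ at $\alpha=1$. Comparing right derivatives, and then left derivatives, gives
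$$G(r)-b\ \le\ \frac{I(r)-k}{h(r)}\,G'(r)\ \le\ G(r)+b.\tag{14}$$

*Step 3: the conditional radius.* For an upper bound, the chi-squared tail gives
$$I(r)\le(r+\varepsilon)^2+\frac{\mathbb E[\,|V|^2;\ |V|>r+\varepsilon]}{\bar\Phi(r)}=(r+\varepsilon)^2+o(1).$$

For a lower bound, Lemma 9 gives $M(s)\ge\sigma s-B$, and also $M(\alpha s)\ge\alpha M(s)-B(\alpha-1)$ for $\alpha\ge1$. So for $s'\ge s>4B/\sigma$,
$$M(s')-M(s)\ge(s'/s-1)(M(s)-B)\ge\sigma(s'-s)/2.$$
Let $C=2+4L/\sigma$. For large $r$ and any $u\in A$, we combine (13), statement 2 of Lemma 14 and the last display to get
$$M(|u|)\ \ge\ G(r)-L\varepsilon\ \ge\ M(r-\varepsilon)-2L\varepsilon\ >\ M(r-C\varepsilon).$$
Since $M$ is non-decreasing, $|u|>r-C\varepsilon$. Thus $I(r)\ge(r-C\varepsilon)^2$ for large $r$.

With (1), the two bounds give
$$\limsup_{r\to\infty}\Big|\frac{I(r)-k}{h(r)}-r\Big|\le2C\varepsilon.$$
Also $G'\to\sigma$ by (10). So (14) shows that the left side of (11) is at most $B+L\varepsilon+2C\sigma\varepsilon$. Letting $\varepsilon\to0$ proves (11).

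*Step 4: the local shape.* Integrating the derivative of $G(s)/s$ gives
$$G(r)-\sigma r=-r\int_r^\infty\frac{sG'(s)-G(s)}{s^2}\,ds.$$
So (11) implies $\limsup|G(r)-\sigma r|\le B$, and then $\limsup r|G'(r)-\sigma|\le2B$. By (1), (7) and (10),
$$\frac{\xi(x_r)}{\lambda\sigma^2}=1+\frac{(G(r)-\sigma r)+r(G'(r)-\sigma)}{\sigma r}+O(r^{-2}).\tag{15}$$
This proves (5). ∎

**Remark (the term $Lm$).** Unlike statement 3, statement 2 would be false with $D=B$. Take $f(z)=|z|$ on $\mathbb R^d$, so that $B=0$ and $\sigma=1$. As $d\to\infty$, the central limit theorem gives $G(r)-\sqrt d\to r/\sqrt2$. By (7),
$$\int_1^2\xi(x_r)\,dr\ge\lambda G(1)(G(2)-G(1))/h(2),$$
which grows like $\sqrt d$.

**Remark (recovering Theorem 1).** Under the hypothesis of Theorem 1, the rearrangement of $Y$ satisfies $G(r)\sim\sigma r$, and the hazard rate $h_Y$ satisfies $h_Y(y)\sim y/\sigma^2$. So for large $r$, $G$ is locally bi-Lipschitz with $G'(r)=h(r)/h_Y(G(r))\to\sigma$. Continue $G$ with slope $\sigma$ to the left of a large point. By Proposition 4 this gives an AH map $f$, and $f(N)$ has the same upper tail as $Y$. Statement 1 then applies.

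## Appendix C. Sharpness and Joint Tails

### C.1 Proof of Theorem 7

If $f:\mathbb R\to\mathbb R$ is an increasing bijection, then the rearrangement of $f(N)$ is $f$ itself.

**Statement 1.** Let $S=\bigcup_{j\ge j_0}[2^j,2^j+1]$ and $c(r)=\int_{S\cap(r,\infty)}s^{-2}ds$. Choose $j_0$ so large that $2Bc\le\sigma/2$ everywhere. Put
$$f(r)=\sigma r+B-2Brc(r).$$
Then $f'(r)=\sigma-2Bc(r)+2B\mathbf 1_S(r)/r$, so $f$ is increasing and bi-Lipschitz. Also $rf'(r)-f(r)=B(2\cdot\mathbf 1_S(r)-1)$, so its defect is at most $B$.

Since $c(r)=O(r^{-2})$, we have $f(r)-\sigma r\to B$, and (3) holds. Moreover $r(f'(r)-\sigma)\to2B$ along $S$. Every half-line $(r,\infty)$ meets $S$ in a set of positive measure, so (15) gives equality in (5).

**Statement 2.** Sufficiency follows from Proposition 4 and Theorem 6.

For necessity, let $G$ be any increasing bi-Lipschitz bijection whose derivative is uniformly continuous near $+\infty$. We show that if $R(G(N))\in\Theta_\gamma$, then $G'$ converges.

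Put $s=(\gamma/\lambda)^{1/2}$. Apply the mean value theorem to (9), recalling that $dt/dr=h(r)\ge r$. For each large $r$ this gives $r^*\in[r,r+1/r]$ such that
$$\lambda G'(r^*)\,h(G(r^*))/h(r^*)\to\gamma.$$
By Lemma 15 the ratio of hazard rates tends to $s$, so $G'(r^*)\to s$. Uniform continuity then gives $G'(r)\to s$.

Let $L>0$ be a Lipschitz constant for $\rho$. Applying this to the $\rho$-flows $z+\rho(z)/(2L)$ and $z-\rho(-z)/(2L)$ shows that $\rho'$ converges at $+\infty$ and at $-\infty$.

**Statement 3.** By Karamata's representation theorem, $X_0$ is tail equivalent to some $X_1$ which has a continuous positive density near $+\infty$, with local shape tending to $\gamma$. Let $G$ be the rearrangement of $R^{-1}(X_1)$. For large $r$ it is continuously differentiable with $G'>0$.

Lemma 15 gives $G(r)/r\to s=(\gamma/\lambda)^{1/2}$, and then (7) gives $G'\to s$. Continuing $G$ with slope $s$ to the left of a large point gives the required $f$. ∎

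### C.2 Proof of Corollary 8

Let $a_i=(\lambda_i/w_i)^{1/2}$. For $y\ge1$ define $\psi_i(y)$ by
$$w_i\log R_1(\psi_i(y))=\log R_{\lambda_i}(y),$$
and continue $\psi_i$ to $y<1$ with slope $a_i$.

As $y\to\infty$ we have $\log R_\lambda(y)\sim\lambda y^2/2$ and $(\log R_\lambda)'(y)\sim\lambda y$. The first relation gives $\psi_i(y)\sim a_iy$. The second then gives
$$\psi_i'(y)\sim\frac{\lambda_iy}{w_i\psi_i(y)}\to a_i.$$
By Proposition 4, $f=\min_i\psi_i\circ f_i$ is AH, with $f_\infty=\min_ia_i(f_i)_\infty$. The maximum of $f_\infty$ over $U$ is $\tau$.

For large $x$, the event that $X_i>x^{w_i}$ for all $i$ is the event $R_1(f(Z))>x$. The result follows from statement 1 of Theorem 6 with $\lambda=1$. ∎
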